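\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}

\title{\bf Riccati equations for mean-field stochastic linear quadratic optimal control problems with a short noise preview}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}

This paper studies continuous-time mean-field stochastic linear quadratic problems in which the controller sees a scalar Brownian motion $\delta$ time units ahead. The coefficients are constant, the state weights are nonnegative, the control weights are positive definite, and the control enters the diffusion only through its mean. We prove that, as $\delta\to0$, the value function is given up to a factor $1+O(\delta^{\theta})$ by the two classical Riccati equations with one explicit quadratic term added to each. The estimate is uniform in the initial state and in the horizon, which may be infinite. It needs no stabilizability assumption, so it gives the exact leading term of the cost even when the cost without preview is infinite. For problems without mean-field terms, we construct an asymptotically optimal closed-loop strategy. If, in addition, the state weight is positive definite and an auxiliary system is stabilizable, the infinite horizon value is asymptotic to $c\delta^{-\kappa}$ with $\kappa$ rational. Examples exhibit fractional exponents and show that the result fails for indefinite state weights.

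\section{Introduction}

On a complete probability space $(\Omega,\F,\mathbb{P})$, let $W$ be a one-dimensional Brownian motion. Let $\F_0$ be a $\sigma$-field which is independent of $W$ and carries a symmetric random sign, and let $\F_t$ be the completion of $\F_0\vee\sigma\{W(s):s\le t\}$. Consider the control system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
dx=(Ax+\bar A\E x+Bu+\bar B\E u)\,dt+(Cx+\bar C\E x+\bar D\E u)\,dW,\\
x(0)=\xi,
\end{array}\right.
\end{equation}
and, for $T\in(0,\infty]$, the cost functional
\begin{equation}\label{cost}
J(T,\xi;u)=\E\int_0^T\big[\langle Qx^\circ,x^\circ\rangle+\langle\hat Q\E x,\E x\rangle
+\langle Ru^\circ,u^\circ\rangle+\langle\hat R\E u,\E u\rangle\big]dt .
\end{equation}
Here $x\in\R^n$, $u\in\R^m$, $y^\circ=y-\E y$, and $\xi$ is $\F_0$-measurable and square integrable. All matrices are constant, and we write $\hat A=A+\bar A$, $\hat B=B+\bar B$, $\hat C=C+\bar C$. Throughout the paper, except in Example \ref{ex4}, we assume
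\begin{equation}\label{std}
Q\ge0,\qquad\hat Q\ge0,\qquad R>0,\qquad\hat R>0 .
\end{equation}
We say that there are \emph{no mean-field terms} if $\bar A,\bar B,\bar C,\bar D$ vanish, $\hat Q=Q$ and $\hat R=R$.

For $\delta>0$, let $\mathscr U_\delta$ be the space of controls which are progressively measurable for $\{\F_{t+\delta}\}_{t\ge0}$ and satisfy $\E\int_0^T|u|^2dt<\infty$. The state of such a control is defined by variation of constants (Definition \ref{defstate}).

\medskip
\noindent{\bf Problem (MF-LQ)$_\delta$.} Determine
\[
V_\delta(T,\xi)=\inf_{u\in\mathscr U_\delta}J(T,\xi;u)\in[0,\infty].
\]

Without preview, mean-field linear quadratic (LQ) problems are solved by two Riccati equations. See Yong \cite{Y13}, Huang, Li and Yong \cite{HLY15} and Sun \cite{S17} for continuous time, and \cite{ELN13,NEL15} for discrete time. Our question comes from the discrete-time paper of Song and Liu \cite{SL}. Their admissible controls may depend on the noise of the current step, and their Example 5.1 uses such a control. Their Riccati equations, on the other hand, are those of a controller who does not see that noise. They also propose the infinite horizon as a problem for future work. It is therefore natural to ask how the Riccati equations change when the controller sees slightly ahead, especially over long horizons. We study this question for the continuous-time system \eqref{sys}.

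Over long horizons the change need not be small. Multiplicative noise can make every adapted control infinitely expensive, even if $(A,B)$ is controllable. This is the uncertainty threshold of Athans, Ku and Gershwin \cite{AKG77}; see also Willems and Willems \cite{WW76}. Stabilizability by adapted controls is characterized by a linear matrix inequality \cite{AZ00}, and the stabilizable initial states were recently described by Sun, Yuan and Zuo \cite{SYZ26}. Beyond the threshold there is no finite solution at $\delta=0$ around which one could expand. Dynamic programming is also difficult, because its state includes the previewed piece of the Brownian path.

Preview of additive disturbances in LQ control is treated, for instance, by Liu, Lessard and Seiler \cite{LLS24}. Inside information on a terminal value of the noise is considered in \cite{PK96,YS26}, and side information on the multiplicative noise of scalar discrete-time systems in \cite{RS19}. The closest work is that of Bank, Dolinsky and R\'asonyi \cite{BDR22}. They use the same filtration $\F_{t+\delta}$, and solve explicitly, by duality, an exponential utility problem in the Bachelier model with price impact. We are not aware of an earlier formula for the value of a general LQ problem with previewed multiplicative noise.

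To describe our result, let $\Gamma$ solve the Lyapunov equation
\begin{equation}\label{gam}
\dot\Gamma=A\Gamma+\Gamma A'+C\Gamma C'+BR^{-1}B',\qquad\Gamma(0)=0,
\end{equation}
and set
\[
\Xi(t)=C\,\Gamma(t\wedge\delta)\,C',\qquad\Lambda_\delta=BR^{-1}B'+\Xi(\delta).
\]
For $T<\infty$, consider the Riccati equations
\begin{equation}\label{ric}
\left\{\begin{array}{l}
\dot P+PA+A'P+C'PC+Q-PBR^{-1}B'P-P\,\Xi(\delta)P=0,\\[1mm]
\dot\Pi+\Pi\hat A+\hat A'\Pi+\hat C'P\hat C+\hat Q-\Pi\,\Xi(t)\Pi\\
\qquad-(\Pi\hat B+\hat C'P\bar D)(\hat R+\bar D'P\bar D)^{-1}(\hat B'\Pi+\bar D'P\hat C)=0,\\[1mm]
P(T)=\Pi(T)=0 .
\end{array}\right.
\end{equation}
With $\Xi=0$ these are the classical equations. Put
\[
\hat V_\delta(T,\xi)=\E\langle P(0)\xi^\circ,\xi^\circ\rangle+\langle\Pi(0)\E\xi,\E\xi\rangle,
\qquad\hat V_\delta(\infty,\xi)=\lim_{T\to\infty}\hat V_\delta(T,\xi).
\]
Our main result, Theorem \ref{main}, is that
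\[
V_\delta(T,\xi)=\big(1+O(\delta^\theta)\big)\hat V_\delta(T,\xi)\qquad\text{as }\delta\to0,
\]
uniformly in $T\in(0,\infty]$ and $\xi$, where $\theta>0$ depends only on $n$. Thus a short preview acts as one additional adapted input in the drift, with input matrix $C\Gamma^{1/2}$. The controller produces this drift by correlating the state with the coming noise. The term $\Xi$ is small, but it may act in directions which $B$ cannot stabilize, and then it determines the leading term of the cost. For example, in a planar system with threshold $a=\frac12$, the cost is asymptotic to $(2a-1)\delta^{-1}$ above the threshold and to $\delta^{-2/3}$ at it (Example \ref{ex1}).

The proof uses the usual duality between control and observation \cite{L88}, and a weighted dilation of the kind used for hypoelliptic operators \cite{RS76}. The key point is that, after this dilation, the centered part of \emph{every} adjoint trajectory varies little over times of length $\delta$. It is therefore almost independent of the previewed noise.

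Section 2 collects the preliminary estimates, and Section 3 gives dual representations of the value functions. The main theorem is proved in Section 4. Section 5 constructs a closed-loop strategy when there are no mean-field terms. Section 6 derives the growth rate of the infinite horizon cost. Examples are given in Section 7, and open problems in Section 8.

\section{Preliminaries}

We write $M'$, $M^\dagger$ and $\cR(M)$ for the transpose, pseudo-inverse and range of a matrix $M$. Processes on $[0,T)$ are extended by zero, and
\[
(y,z)=\E\int_0^\infty\langle y,z\rangle\,dt,\qquad\|y\|^2=(y,y).
\]
The letters $K,c$ denote positive constants which may change from line to line. In Sections 2--5 they depend only on the matrices in \eqref{sys}--\eqref{cost}. ``Small $\delta$'' means $\delta\le\delta_0\le1$, where $\delta_0$ depends only on the same matrices.

Let $d\Phi=A\Phi\,dt+C\Phi\,dW$, $\Phi(0)=I$, and $\Phi(t,s)=\Phi(t)\Phi(s)^{-1}$. On bounded time intervals, $\sup|\Phi(t,s)|$ has moments of all orders.

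\begin{definition}\label{defstate}
The state of $u\in\mathscr U_\delta$ is $x=x^1+x^2$, where $x^2(t)=\int_0^t\Phi(t,s)Bu(s)\,ds$ and $x^1$ is the adapted solution of
\[
dx^1=(Ax^1+\bar A\E x+\bar B\E u)\,dt+(Cx^1+\bar C\E x+\bar D\E u)\,dW,\qquad x^1(0)=\xi .
\]
\end{definition}

The function $\E x^2$ is locally bounded, and $\E x^1$ is determined by a linear differential equation. Hence $x$ is well defined and $J\in[0,\infty]$. For adapted $u$, $x$ is the It\^o solution of \eqref{sys}.

The substitution $u\mapsto R^{1/2}u^\circ+\hat R^{1/2}\E u$ preserves $\mathscr U_\delta$. It replaces $B,\hat B,\bar D$ by $BR^{-1/2}$, $\hat B\hat R^{-1/2}$, $\bar D\hat R^{-1/2}$, and leaves \eqref{gam}--\eqref{ric} unchanged. It also leaves the state unchanged, since a deterministic drift has the same effect in $x^1$ as in $x^2$. So we assume from now on that $R=\hat R=I$. Then
\[
J=\|\cH x\|^2+\|u\|^2,\qquad\cH y:=Q^{1/2}y^\circ+\hat Q^{1/2}\E y .
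\]

Define subspaces of $\R^n$ by $E_j=\{0\}$ for $j<0$ and
\[
E_0=\cR(B),\qquad E_j=E_{j-1}+CE_{j-1}+AE_{j-2}\quad(j\ge1).
\]
If $E_{j+2}=E_j$, then $E_j$ is invariant under $A$ and $C$. Hence $\cV:=E_{2n-2}$ is the smallest subspace which contains $\cR(B)$ and is invariant under $A$ and $C$. Let $\pi_j$ be the orthogonal projection onto $E_j\cap E_{j-1}^\perp$, and put
\begin{gather*}
\Delta=\sum_j\delta^{j/2}\pi_j,\qquad A_\delta=\delta\Delta^\dagger A\Delta,\qquad C_\delta=\sqrt\delta\,\Delta^\dagger C\Delta,\\
A_0=\sum_j\pi_{j+2}A\pi_j,\qquad C_0=\sum_j\pi_{j+1}C\pi_j,\qquad\beta(s,t)=\Delta^\dagger\Phi(s,t)B,\\
\tilde\Gamma=\frac1\delta\int_0^\delta\E[\beta(s,0)\beta(s,0)']\,ds,\qquad\tilde\Lambda=BB'+C_\delta\tilde\Gamma C_\delta'.
\end{gather*}
Since $\cV$ is invariant and $\Gamma(t)=\int_0^t\E[\Phi(s)BB'\Phi(s)']ds$, we have
\begin{equation}\label{scal}
\Delta B=B,\quad A\Delta=\delta^{-1}\Delta A_\delta,\quad C\Delta=\delta^{-1/2}\Delta C_\delta,\quad
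\Phi(s,t)B=\Delta\beta(s,t),\quad\Lambda_\delta=\Delta\tilde\Lambda\Delta .
\end{equation}
We also fix
\begin{equation}\label{chi}
\gamma=16^{-n},\qquad\theta=\gamma^2/16,\qquad L=\delta^{-\theta},\qquad
\chi(t)=\mathbf 1\Big\{\sup_{t\le s\le t+\delta}|\beta(s,t)|\le L\Big\}.
\end{equation}

\begin{lemma}\label{lscale}
For small $\delta$, the following statements hold.

\noindent(i) $|A_\delta-A_0|+|C_\delta-C_0|\le K\sqrt\delta$.

\noindent(ii) $\E\sup_{t\le s\le t+\delta}|\beta(s,t)|^4\le K$. In particular, $|\tilde\Gamma|+|\tilde\Lambda|\le K$ and $\mathbb P(\chi(t)=0)\le KL^{-4}$.

\noindent(iii) $\E[\beta(t+\delta,t)\beta(t+\delta,t)']=\tilde\Lambda+A_\delta\tilde\Gamma+\tilde\Gamma A_\delta'$.

\noindent(iv) $c|v|^2\le\langle\tilde\Lambda v,v\rangle+|A_0'v|^2$ for all $v\in\cV$.
\end{lemma}

\begin{proof}
We have $\pi_iA_\delta\pi_j=\delta^{(j+2-i)/2}\pi_iA\pi_j$, which vanishes for $i>j+2$. Likewise, $\pi_iC_\delta\pi_j=\delta^{(j+1-i)/2}\pi_iC\pi_j$ vanishes for $i>j+1$. This proves (i). The process $\tau\mapsto\beta(t+\delta\tau,t)$ starts at $B$ and solves the linear It\^o equation with coefficients $A_\delta,C_\delta$, driven by a standard Brownian motion. The usual moment estimate gives (ii). Integrating the equation for its second moment over $[0,1]$ gives (iii).

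By the definition of $E_j$, we have $\cR(\pi_j)=C_0\cR(\pi_{j-1})+A_0\cR(\pi_{j-2})$ for $j\ge1$. So the words in $A_0,C_0$, applied to $\cR(B)$, span $\cV$. As $\delta\to0$, $\tilde\Gamma$ tends to $\Gamma_0=\int_0^1\E[\Phi_0BB'\Phi_0']ds$, where $\Phi_0$ is the fundamental solution for $(A_0,C_0)$. Suppose $v\in\cV$ and $\langle\Gamma_0v,v\rangle=0$. Then all Wiener chaos kernels of $v'\Phi_0(s)B$, $s\le1$, vanish, that is,
\[
v'e^{A_0s_k}C_0\cdots e^{A_0s_1}C_0e^{A_0s_0}B=0\qquad\Big(s_i\ge0,\ \sum s_i\le1\Big).
\]
Differentiation shows that $v\perp\cV$, so $\Gamma_0>0$ on $\cV$. Since $\cV=\cR(B)+C_0\cV+A_0\cV$, the matrix $BB'+C_0\Gamma_0C_0'+A_0A_0'$ is positive definite on $\cV$. Now (iv) follows by continuity.
\end{proof}

The next lemma is needed because $\beta$ is unbounded. We use Nelson's hypercontractivity theorem \cite{N73} in the following form: if $F=\sum_kF_k$ is the Wiener chaos expansion of a scalar random variable, then $(\E F^4)^{1/2}\le\sum_k3^k\E F_k^2$.

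\begin{lemma}\label{lhyp}
Let $\delta$ be small and let $\sigma$ be deterministic and square integrable. Suppose that $z(t)$ is deterministic and
\begin{equation}\label{zeq}
dz=Az\,ds+(Cz+\sigma(s))\,dW
\end{equation}
on $[t,t+\delta]$, except for at most one jump $z\mapsto Mz$, whose time and matrix are deterministic. Then, for all $s\in[t,t+\delta]$, all matrices $H$ and all vectors $v$,
\[
\big(\E|Hz(s)+v|^4\big)^{1/2}\le K\,\E|Hz(s)+v|^2 ,
\]
where $K$ depends only on $A$ and $C$.
\end{lemma}

\begin{proof}
Let $\mathcal L_\lambda X=AX+XA'+\lambda CXC'$. We first show that, for some $\tau_0>0$,
\begin{equation}\label{dom}
e^{\tau\mathcal L_3}X\le Ke^{\tau\mathcal L_1}X\qquad(X\ge0,\ 0\le\tau\le\tau_0).
\end{equation}
Regard $\Phi(\tau)$ as a vector in $\R^{n^2}$, and let $\mathcal M(\tau)$ be its second moment matrix, which is analytic in $\tau$. Let $d$ be its maximal rank on $[0,1]$. The $d$th elementary symmetric function of its eigenvalues is analytic and not identically zero. Hence there are an integer $k_0\ge0$ and $\tau_0\in(0,1]$ such that all nonzero eigenvalues of $\mathcal M(\tau)$ are at least $c\tau^{k_0}$ for $0<\tau\le\tau_0$.

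Let $F=\langle Y,\Phi(\tau)\rangle$. Projecting $Y$ onto $\cR(\mathcal M(\tau))$ does not change $F$ almost surely, so we may assume $\E F^2\ge c\tau^{k_0}|Y|^2$. The explicit chaos kernels give $\E F_k^2\le K^{k+1}\tau^k|Y|^2/k!$. Therefore
\[
\sum_k3^k\E F_k^2\le3^{k_0}\E F^2+K\tau^{k_0+1}|Y|^2\le K\E F^2 .
\]
Replacing $C$ by $\sqrt3C$ multiplies $F_k$ by $3^{k/2}$. Taking $F=v_1'\Phi(\tau)v_2$, we obtain \eqref{dom} for $X=v_2v_2'$, and hence for all $X\ge0$.

Now let $z^\sharp$ be defined like $z$, with $\sqrt3C,\sqrt3\sigma$ in place of $C,\sigma$. Its $k$th chaos is $3^{k/2}$ times that of $z$. With $h=C\E z+\sigma$, the covariances of $z$ and $z^\sharp$ start at zero and solve
\[
\dot X=\mathcal L_1X+hh',\qquad\dot X^\sharp=\mathcal L_3X^\sharp+3hh',
\]
with the same jump $X\mapsto MXM'$. Duhamel's formula and \eqref{dom}, used before and after the jump, give $X^\sharp\le KX$. Nelson's inequality now proves the claim for each component of $Hz(s)+v$, and Minkowski's inequality proves it for the vector.
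\end{proof}

The last lemma expresses the slow variation mentioned in the Introduction. Its proof uses interpolation in the spirit of Norris's lemma \cite{N86}. We write $p^\flat(t)=p(\delta\lfloor t/\delta\rfloor)$.

\begin{lemma}\label{lslow}
Let $p,f,r$ be square integrable adapted $\cV$-valued processes which vanish after a finite time, with $p$ continuous and
\[
dp=-\delta^{-1}f\,dt+\delta^{-1/2}r\,dW,\qquad f=A_0'p+C_0'r^*+h ,
\]
where $r^*$ is either $r$ or $r^\circ$. Suppose that $\|p\|\le a$ and $\|h\|\le\varepsilon(a+\|r\|)$ with $0<\varepsilon\le1$. Then
\begin{equation}\label{slow}
\|f\|+\|r\|+\|A_0'p\|\le K\varepsilon^\gamma a .
\end{equation}
Moreover, $\delta\E|p(0)|^2\le2a\|f\|$, and for $0\le\tau\le\delta$,
\begin{equation}\label{incr}
\|p(\cdot+\tau)-p\|\le\|f\|+\|r\|,\qquad\|p^\flat-p\|\le\|f\|+\|r\| .
\end{equation}
\end{lemma}

\begin{proof}
The bounds \eqref{incr} follow from the Cauchy--Schwarz inequality and the It\^o isometry. For constant matrices $M_1,M_2$, It\^o's formula gives
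\begin{equation}\label{ibp}
\delta\,\E\langle M_1p(0),M_2p(0)\rangle+(M_1r,M_2r)=(M_1f,M_2p)+(M_1p,M_2f).
\end{equation}
With $M_1=M_2=I$, we get $\delta\E|p(0)|^2+\|r\|^2\le2a\|f\|\le Ka(a+\|r\|)$. Thus $\|r\|+\|f\|\le Ka$ and $\|h\|\le K\varepsilon a$. With $M_1=M_2=\pi_i$, we get
\begin{equation}\label{lev}
\delta\,\E|\pi_ip(0)|^2+\|\pi_ir\|^2\le2a\|\pi_if\| .
\end{equation}

We argue by downward induction on $j$. Suppose that $\|\pi_if\|\le K\varepsilon_1a$ for all $i>j$, where $\varepsilon\le\varepsilon_1\le1$. This holds for $j=2n-2$ with $\varepsilon_1=\varepsilon$, since $\pi_i=0$ for $i>2n-2$. Take $M_1=\pi_j$ and $M_2=A_0'\pi_{j+2}$ in \eqref{ibp}. By \eqref{lev} with $i=j+2$,
\[
|(\pi_jf,M_2p)|\le K\sqrt{\varepsilon_1}\,a^2 .
\]
Also $\pi_jf-M_2p=C_0'\pi_{j+1}r^*+\pi_jh$. By \eqref{lev} with $i=j+1$, this has norm at most $K\sqrt{\varepsilon_1}\,a$. Hence $\|\pi_jf\|^2\le K\sqrt{\varepsilon_1}\,a^2$, and the induction continues with $\varepsilon_1^{1/4}$. After $2n-1$ steps we obtain $\|f\|\le K\varepsilon^{4\gamma}a$. Then \eqref{lev} bounds $\|r\|$, and the formula for $f$ bounds $\|A_0'p\|$.
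\end{proof}

\section{Representation of the value functions}

For $T<\infty$, let $\mathscr Q(T)$ be the space of $\{\F_t\}$-progressively measurable $\R^n$-valued processes $q$ on $[0,T)$ such that $\int_0^T|q|^2dt$ has moments of all orders. Let $\mathscr Q(\infty)=\bigcup_{T<\infty}\mathscr Q(T)$. To $q\in\mathscr Q(T)$, $T<\infty$, we associate the solution $(\eta,\zeta)$ of the mean-field backward equation
\begin{equation}\label{bsde}
d\eta=-(A'\eta+C'\zeta+\bar A'\E\eta+\bar C'\E\zeta+\cH q)\,dt+\zeta\,dW,\qquad\eta(T)=0 .
\end{equation}
It exists and is unique \cite{BLP09}. Extended by zero, it does not change when $T$ is enlarged. Once $\E\eta$ and $\E\zeta$ are known, \eqref{bsde} is an ordinary linear backward equation. By the standard $L^p$ estimates \cite{BDHPS03}, $\sup|\eta|$ and $\int|\zeta|^2dt$ have moments of all orders. Define
\begin{align}
\ell(q)&=\E\langle\eta(0),\xi\rangle,\nonumber\\
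\psi(t)&=B'\eta^\circ(t)+\hat B'\E\eta(t)+\bar D'\E\zeta(t)+\int_t^{t+\delta}B'\Phi(s,t)'\big(C'\eta(s)+\zeta(s)\big)dW(s).\label{psi}
\end{align}
By H\"older's inequality, $\psi\in\mathscr U_\delta$.

\begin{lemma}\label{ldual}
Let $q\in\mathscr Q(T)$, and let $x$ be the state of $u\in\mathscr U_\delta$. Then
\begin{equation}\label{dual}
(q,\cH x)=\ell(q)+(\psi,u).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $T<\infty$. The moment bounds above make all the following products integrable. Put $g=\cH q+\bar A'\E\eta+\bar C'\E\zeta$. It\^o's formula for $\langle\eta,x^1\rangle$ gives
\[
(g,x^1)=\ell(q)+(\E\eta,\bar A\E x+\bar B\E u)+(\E\zeta,\bar C\E x+\bar D\E u).
\]
It\^o's formula for $s\mapsto\Phi(s,t)'\eta(s)$ gives
\[
\int_t^T\Phi(s,t)'g(s)\,ds=\eta(t)+\int_t^T\Phi(s,t)'\big(C'\eta(s)+\zeta(s)\big)dW(s).
\]
Pair this identity with $Bu(t)$, take expectations and integrate in $t$. By Fubini's theorem, the left side becomes $(g,x^2)$. On the right side, the part of the stochastic integral after $t+\delta$ contributes nothing, because $u(t)$ is $\F_{t+\delta}$-measurable. Adding the two results and cancelling the terms with $\bar A$ and $\bar C$ proves \eqref{dual}.
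\end{proof}

We now introduce the quadratic forms
\begin{align*}
N_0(q)&=\|\hat B'\E\eta+\bar D'\E\zeta\|^2+(\Xi\,\E\eta,\E\eta),\\
N(q)&=\|q\|^2+(\Lambda_\delta\eta^\circ,\eta^\circ)+N_0(q),\\
N^\flat(q)&=\|q\|^2+\delta\sum_{k\ge0}\E\langle\Lambda_\delta\eta^\circ(k\delta),\eta^\circ(k\delta)\rangle+N_0(q).
\end{align*}
We use the following elementary fact, with the convention $0/0=0$. If $\mathcal S$ is a bounded operator between Hilbert spaces, then
\begin{equation}\label{hilb}
\min_v\big(\|y+\mathcal Sv\|^2+\|v\|^2\big)=\big((I+\mathcal S\mathcal S^*)^{-1}y,y\big)
=\max_q\frac{(y,q)^2}{\|q\|^2+\|\mathcal S^*q\|^2}.
\end{equation}
If $v^*$ is the minimizer, the maximum is attained at $q=y+\mathcal Sv^*$.

\begin{lemma}\label{lsur}
For all $T\in(0,\infty]$, we have $\hat V_\delta(T,\xi)=\sup_{q\in\mathscr Q(T)}\ell(q)^2/N(q)$.
\end{lemma}

\begin{proof}
Let $T<\infty$. Add the term $C\Gamma(\delta)^{1/2}w^\circ+C\Gamma(t\wedge\delta)^{1/2}\E w$ to the drift of \eqref{sys}, add $\|w\|^2$ to the cost, and minimize over \emph{adapted} pairs $(u,w)$. This is a mean-field LQ problem with bounded deterministic coefficients and the standard sign conditions. For such a problem the two Riccati equations have unique nonnegative solutions, which give the value \cite{Y13,S17}. Here these equations are \eqref{ric}, so the value is $\hat V_\delta(T,\xi)$.

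Write $\cH x=y+\mathcal S(u,w)$. It\^o's formula for $\langle\eta,x\rangle$ gives $(y,q)=\ell(q)$ and
\[
\mathcal S^*q=\Big(B'\eta^\circ+\hat B'\E\eta+\bar D'\E\zeta,\ \ \Gamma(\delta)^{1/2}C'\eta^\circ+\Gamma(t\wedge\delta)^{1/2}C'\E\eta\Big).
\]
Hence $\|q\|^2+\|\mathcal S^*q\|^2=N(q)$. The claim follows from \eqref{hilb}, since $\mathscr Q(T)$ is dense among the adapted square integrable processes. It also shows that $\hat V_\delta$ is nondecreasing in $T$, and the case $T=\infty$ follows.
\end{proof}

The sampled form $N^\flat$ is useful because Lemma \ref{lhyp} applies to its maximizer.

\begin{lemma}\label{limp}
Let $T<\infty$ and let $\xi$ be bounded. Then $\ell(q)^2/N^\flat(q)$ attains its supremum over $\mathscr Q(T)$ at some $q^*$, for which
\begin{equation}\label{form}
\eta^\circ=Sz,\qquad\zeta=S(Cz+\sigma).
\end{equation}
Here $S$ is deterministic and bounded, $\sigma$ is deterministic and square integrable, and $z$ is right continuous and solves \eqref{zeq}, apart from deterministic linear jumps at the times $k\delta$.
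\end{lemma}

\begin{proof}
In the problem of the preceding proof, restrict $u,w$ to be deterministic. In addition, allow jumps $x(k\delta)=x(k\delta-)+\delta\Lambda_\delta^{1/2}v_k$ for $0\le k\delta<T$, at the cost $\delta\sum_k\E|v_k|^2$. Here $x(0-)=\xi$, and $v_k$ is centered and $\F_{k\delta}$-measurable. For this problem the quotient in \eqref{hilb} is $\ell(q)^2/N^\flat(q)$. So it is maximized by $q^*=\cH x$, where $x$ is the optimal state.

Fix the optimal $u$ and $w$. They determine $\E x$ and $\sigma=\hat C\E x+\bar Du$, and $z=x^\circ$ solves \eqref{zeq} between the jumps. Define $S\ge0$ by $S(T)=0$, by $\dot S+SA+A'S+C'SC+Q=0$ between the times $k\delta$, and by
\[
S(k\delta-)=S(k\delta)\big(I+\delta\Lambda_\delta S(k\delta)\big)^{-1}.
\]
Since $\E z=0$, It\^o's formula and completion of squares at the jumps give
\begin{align*}
\|Q^{1/2}z\|^2+\delta\sum_k\E|v_k|^2={}&\E\langle S(0-)\xi^\circ,\xi^\circ\rangle+(S\sigma,\sigma)\\
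&+\delta\sum_k\E\big\langle(I+\delta\Lambda_\delta^{1/2}S(k\delta)\Lambda_\delta^{1/2})\tilde v_k,\tilde v_k\big\rangle,
\end{align*}
where $\tilde v_k=v_k+\Lambda_\delta^{1/2}S(k\delta-)z(k\delta-)$. Thus $\tilde v_k=0$ at the optimum, which gives
\[
z(k\delta)=\big(I+\delta\Lambda_\delta S(k\delta)\big)^{-1}z(k\delta-).
\]
In particular $\sup|z|$ has moments of all orders, so $q^*\in\mathscr Q(T)$. Moreover, $Sz$ is continuous, and the pair in \eqref{form} solves
\[
d\eta^\circ=-(A'\eta^\circ+C'\zeta^\circ+Qz)\,dt+\zeta\,dW,\qquad\eta^\circ(T)=0 .
\]
This is the centered part of \eqref{bsde} for $q^*$, and its solution is unique. After time $T$ we take $S=0$ and $\sigma=0$, and continue $z$ by \eqref{zeq}.
\end{proof}

\section{The value of Problem (MF-LQ)$_\delta$ and the Riccati equations}

In view of Lemmas \ref{ldual} and \ref{lsur}, we have to compare $\|q\|^2+\|\psi\|^2$ with $N(q)$. For $q\in\mathscr Q(\infty)$, put
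\begin{equation}\label{pr}
p=\Delta\eta^\circ,\qquad r=\sqrt\delta\,\Delta\zeta,\qquad f=A_\delta'p+C_\delta'r^\circ+\delta\Delta Q^{1/2}q^\circ .
\end{equation}
By \eqref{scal} and \eqref{bsde}, $dp=-\delta^{-1}f\,dt+\delta^{-1/2}r\,dW$.

\begin{lemma}\label{lcomp}
For small $\delta$ and all $q\in\mathscr Q(\infty)$, the following statements hold.

\noindent(i) $\|p\|^2\le KN(q)$, $\ \|f\|+\|r\|\le K\delta^{\gamma/2}N(q)^{1/2}$, and $\delta\E|p(0)|^2\le K\delta^{\gamma/2}N(q)$.

\noindent(ii) $|N^\flat(q)-N(q)|\le K\delta^{\theta}N(q)$.

\noindent(iii) $\|q\|^2+\|\chi\psi\|^2\ge(1-K\delta^\theta)N(q)$.

\noindent(iv) If $q$ is the maximizer of Lemma \ref{limp}, then $\|q\|^2+\|\psi\|^2\le(1+K\delta^\theta)N(q)$.
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lscale}(i), Lemma \ref{lslow} applies with $a=\|p\|+\|q\|$ and $\varepsilon=K\sqrt\delta$. Since $(\Lambda_\delta\eta^\circ,\eta^\circ)=(\tilde\Lambda p,p)$, Lemma \ref{lscale}(iv) gives $a^2\le KN(q)+K\delta^\gamma a^2$. Hence $a^2\le KN(q)$ for small $\delta$, and (i) follows.

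(ii) We have $N^\flat(q)-N(q)=(\tilde\Lambda p^\flat,p^\flat)-(\tilde\Lambda p,p)$. Now use (i) and \eqref{incr}.

For (iii) and (iv), we use \eqref{scal} to split \eqref{psi} as $\psi=G'p+\mu+\rho$, where
\begin{align*}
G(t)&=B+\delta^{-1/2}\int_t^{t+\delta}C_\delta\beta(s,t)\,dW(s),\\
\mu(t)&=\hat B'\E\eta(t)+\bar D'\E\zeta(t)+\int_t^{t+\delta}B'\Phi(s,t)'C'\E\eta(s)\,dW(s),\\
\rho(t)&=\delta^{-1/2}\int_t^{t+\delta}\beta(s,t)'Y(s,t)\,dW(s),\qquad Y(s,t)=C_\delta'\big(p(s)-p(t)\big)+r(s).
\end{align*}
The triple $(G(t),\mu(t),\chi(t))$ is independent of $\F_t$, while $p(t)$ is centered and $\F_t$-measurable. So $G'p$ and $\mu$ are orthogonal. By the It\^o isometry and Fubini's theorem, $\E[GG']=\tilde\Lambda$ and $\|\mu\|^2=N_0(q)$. Therefore
\begin{equation}\label{exact}
\|q\|^2+\|G'p+\mu\|^2=N(q).
\end{equation}
By (i) and \eqref{incr}, we also have
\begin{equation}\label{Y}
\frac1\delta\int_0^\infty\!\int_t^{t+\delta}\E|Y(s,t)|^2\,ds\,dt\le K\delta^\gamma N(q).
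\end{equation}

(iii) On the event $\{\chi(t)=1\}$, the integral defining $\rho(t)$ does not change if $\beta$ is replaced by $\beta\mathbf 1_{\{|\beta|\le L\}}$. Hence \eqref{Y} gives
\[
\|\chi\rho\|\le KL\delta^{\gamma/2}N(q)^{1/2}\le K\delta^\theta N(q)^{1/2}.
\]
Next, $\E|G(t)|^4\le K$. By Lemma \ref{lhyp}, with $\sigma=0$ and no jump, the $L^4$ norm of $B'\Phi(s,t)'C'\E\eta(s)$ is at most $K$ times its $L^2$ norm. The Burkholder--Davis--Gundy and Minkowski inequalities then give $(\E|\mu(t)|^4)^{1/2}\le K\E|\mu(t)|^2$. Since $\mathbb P(\chi(t)=0)\le KL^{-4}$, the Cauchy--Schwarz inequality and independence yield
\[
\|(1-\chi)(G'p+\mu)\|\le KL^{-1}(\|p\|+\|\mu\|)\le K\delta^\theta N(q)^{1/2}.
\]
Thus $\|\chi\psi-(G'p+\mu)\|\le K\delta^\theta N(q)^{1/2}$, and (iii) follows from \eqref{exact}.

(iv) By \eqref{form}, $Y(s,t)$ is a deterministic matrix times $z(s)$, plus an $\F_t$-measurable vector. The interval $(t,t+\delta]$ contains one point $k\delta$. So Lemma \ref{lhyp} applies conditionally on $\F_t$, and
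\[
\E\big[|\beta'Y|^2\,\big|\,\F_t\big]\le\big(\E|\beta|^4\big)^{1/2}\,\E\big[|Y|^4\,\big|\,\F_t\big]^{1/2}\le K\,\E\big[|Y|^2\,\big|\,\F_t\big].
\]
By \eqref{Y}, $\|\rho\|^2\le K\delta^\gamma N(q)$. Now (iv) follows from \eqref{exact}.
\end{proof}

\begin{theorem}\label{main}
Assume \eqref{std}, and let $\theta=16^{-2n-1}$. There are $K,\delta_0>0$ with $K\delta_0^\theta<1$, depending only on the matrices in \eqref{sys}--\eqref{cost}, such that
\begin{equation}\label{mainest}
(1-K\delta^\theta)\,\hat V_\delta(T,\xi)\le V_\delta(T,\xi)\le(1+K\delta^\theta)\,\hat V_\delta(T,\xi)
\end{equation}
for all $0<\delta\le\delta_0$, all $T\in(0,\infty]$ and all square integrable $\F_0$-measurable $\xi$. For $T=\infty$, the inequalities hold in $[0,\infty]$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume $\hat V_\delta(T,\xi)<\infty$. By Lemmas \ref{lsur} and \ref{lcomp}(iii),
\[
\ell(q)^2\le(1+K\delta^\theta)\hat V_\delta(T,\xi)\big(\|q\|^2+\|\chi\psi\|^2\big),\qquad q\in\mathscr Q(T).
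\]
Apply the Riesz representation theorem on the closure of the linear space of pairs $(q,\chi\psi)$. We obtain an adapted process $y$ and a control $u\in\mathscr U_\delta$ with $u=\chi u$ such that
\[
\|y\|^2+\|u\|^2\le(1+K\delta^\theta)\hat V_\delta(T,\xi),\qquad\ell(q)=(q,y)-(\psi,u)\quad\text{for all }q\in\mathscr Q(T).
\]
Let $x$ be the state of $u$. By Lemma \ref{ldual}, $(q,\cH x)=(q,y)$ for all $q\in\mathscr Q(T)$. Put
\begin{equation}\label{e}
e(t)=\int_{(t-\delta)^+}^t\Phi(t,s)Bu(s)\,ds .
\end{equation}
Since $u=\chi u$ and $|\Phi(t,s)B|\le|\beta(t,s)|$, we have $\|e\|\le L\delta\|u\|$. The process $\cH(x-e)$ is adapted, and $(q,\cH(x-e))=(q,y-\cH e)$ for all $q\in\mathscr Q(T)$. Taking for $q$ bounded truncations of $\cH(x-e)$ on bounded intervals, we get $\|\cH(x-e)\|\le\|y\|+\|\cH e\|$. Hence $\|\cH x\|\le\|y\|+KL\delta\|u\|$. As $L\delta\le\delta^\theta$, the upper bound follows.

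\emph{Lower bound.} First let $T<\infty$ and let $\xi$ be bounded. Take $q^*$ from Lemma \ref{limp}. For every $u\in\mathscr U_\delta$ of finite cost, \eqref{dual} and Lemma \ref{lcomp}(iv) and (ii) give
\[
\ell(q^*)^2\le\big(\|q^*\|^2+\|\psi\|^2\big)J(T,\xi;u)\le(1+K\delta^\theta)N^\flat(q^*)J(T,\xi;u).
\]
Using Lemma \ref{lcomp}(ii) again, and then Lemma \ref{lsur}, we obtain
\[
(1+K\delta^\theta)V_\delta(T,\xi)\ge\sup_{q\in\mathscr Q(T)}\frac{\ell(q)^2}{N^\flat(q)}\ge(1-K\delta^\theta)\hat V_\delta(T,\xi).
\]
Since the state is linear in $(\xi,u)$, the function $V_\delta(T,\cdot)^{1/2}$ is a seminorm. By the upper bound it is continuous in $L^2$. So the lower bound extends to all $\xi$. Finally, $V_\delta(\infty,\xi)\ge V_\delta(T,\xi)$ for every $T$, which gives the case $T=\infty$.
\end{proof}

\begin{corollary}\label{cloc}
If $\E\xi=0$, or if there are no mean-field terms, then \eqref{mainest} holds with $\E\langle P(0)\xi,\xi\rangle$ (or its limit, if $T=\infty$) in place of $\hat V_\delta(T,\xi)$, after adjusting $K$ and $\delta_0$.
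\end{corollary}

\begin{proof}
The first case is immediate. In the second case, let $\xi$ be deterministic and let $\varsigma$ be an $\F_0$-measurable symmetric sign. The map $u\mapsto\varsigma u$ shows that $V_\delta(T,\varsigma\xi)=V_\delta(T,\xi)$. By \eqref{mainest},
\[
(1-K\delta^\theta)P(0)\le\Pi(0)\le(1+K\delta^\theta)P(0),
\]
and the claim follows for every $\xi$.
\end{proof}

\begin{remark}
The exponent $\theta$ has not been optimized. For fixed $T<\infty$, the error in \eqref{mainest} may exceed the effect of $\Xi$. The content of the theorem lies in its uniformity in $T$, since for large $T$ the term $\Xi$ can determine the size of $\hat V_\delta$.
\end{remark}

\section{Asymptotically optimal closed-loop strategies}

The control constructed in Theorem \ref{main} is open-loop. When there are no mean-field terms, an explicit feedback does as well. It uses the prediction $\Phi(t+\delta,t)x(t)$, as in Artstein's reduction for input delays \cite{A82}. We set $P(t)=0$ for $t\ge T$.

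\begin{theorem}\label{cl}
Assume \eqref{std} and that there are no mean-field terms. For small $\delta$, all $T<\infty$ and all $\xi$, the strategy
\begin{equation}\label{fb}
u(t)=-\chi(t)R^{-1}B'\Phi(t+\delta,t)'P(t+\delta)\Phi(t+\delta,t)\,x(t)
\end{equation}
defines a control in $\mathscr U_\delta$ with $J(T,\xi;u)\le(1+K\delta^\theta)V_\delta(T,\xi)$. If $P(0)$ has a finite limit $P_\delta$ as $T\to\infty$, the same holds for $T=\infty$ with $P\equiv P_\delta$.
\end{theorem}

\begin{proof}
Recall that $R=I$, and let $T<\infty$. Put $b(t)=\chi(t-\delta)\beta(t,t-\delta)$ for $t\ge\delta$, and $b(t)=0$ for $t<\delta$. This process is adapted and $|b|\le L$. Let $y$ solve the linear equation
\[
dy=(Ay+\Delta bv)\,dt+Cy\,dW,\qquad y(0)=\xi,\qquad v=-b'\Delta Py,
\]
on $[0,T]$. Let $u(t)=v(t+\delta)$, and let $x$ be its state. By variation of constants, $y(t+\delta)=\Phi(t+\delta,t)x(t)$ for $t+\delta\le T$, so \eqref{fb} holds. Also $x=y+e$ with $e$ as in \eqref{e}, and $\|u\|=\|v\|$. Thus
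\[
J(T,\xi;u)\le(1+KL\delta)J_1,\qquad J_1:=\|Q^{1/2}y\|^2+\|v\|^2 .
\]
Set $p=\Delta Py$, $r=\sqrt\delta\,\Delta PCy$ and $\tilde P=\delta\Delta P\Delta$. It\^o's formula for $\langle Py,y\rangle$ gives
\begin{equation}\label{ver}
J_1=\E\langle P(0)\xi,\xi\rangle+\mathcal E,\qquad\mathcal E:=(\tilde\Lambda p,p)-\|v\|^2 .
\end{equation}
It\^o's formula for $Py$ gives $dp=-\delta^{-1}f\,dt+\delta^{-1/2}r\,dW$, where
\[
f=A_\delta'p+C_\delta'r+\delta\Delta Qy-\tilde P(\tilde\Lambda-bb')p .
\]

We claim that $|\tilde P(t)|\le K\delta^{\gamma/2}$. Take the initial state $\varsigma\sqrt\delta\,\Delta\xi_0$, where $\varsigma$ is a symmetric sign and $\xi_0$ is a unit vector. Lemma \ref{lsur} and the last bound of Lemma \ref{lcomp}(i) give $\langle\tilde P(0)\xi_0,\xi_0\rangle\le K\delta^{\gamma/2}$ for every horizon. The equation for $P$ is autonomous, so the claim follows.

Hence Lemma \ref{lslow} applies with $a=\|p\|+\|Q^{1/2}y\|$ and $\varepsilon=K\delta^{\gamma/4}$, because $\delta^{\gamma/2}L^2\le\delta^{\gamma/4}$. It yields
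\begin{equation}\label{slow2}
\|p(\cdot+\delta)-p\|+\|A_0'p\|+\|A_\delta'p\|\le K\delta^{4\theta}a .
\end{equation}
In the integral $\|v\|^2=\int_0^\infty\E|b(t+\delta)'p(t+\delta)|^2dt$, replace $p(t+\delta)$ by $p(t)$. By \eqref{slow2}, the error is at most $KL^2\delta^{4\theta}a^2$. Now $b(t+\delta)$ is independent of $p(t)$, and by Lemma \ref{lscale}(ii) and (iii),
\[
\E[b(t+\delta)b(t+\delta)']=\tilde\Lambda+A_\delta\tilde\Gamma+\tilde\Gamma A_\delta'+O(L^{-2}).
\]
Using \eqref{slow2} again, we obtain $|\mathcal E|\le K\delta^{2\theta}a^2$. Lemma \ref{lscale}(iv) then gives $a^2\le KJ_1+K\delta^{2\theta}a^2$. So $|\mathcal E|\le K\delta^{2\theta}J_1$ for small $\delta$. Together with \eqref{ver} and Corollary \ref{cloc}, this proves the result for $T<\infty$.

Suppose finally that $P(0)\to P_\delta$ as $T\to\infty$. Then $P(t)\to P_\delta$ locally uniformly. Under \eqref{fb}, the process $\Phi(t)^{-1}x(t)$ solves a pathwise linear differential equation. Hence the closed-loop states and controls converge pathwise, and Fatou's lemma gives the result for $T=\infty$.
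\end{proof}

\section{Growth rate of the infinite horizon cost}

For a subspace $E\subseteq\R^n$, we call $[A,C;E]$ \emph{stabilizable} if $dx=(A+\Theta)x\,dt+Cx\,dW$ is mean-square stable for some $\Theta$ with $\cR(\Theta)\subseteq E$. By \cite{AZ00}, this holds if and only if
\begin{equation}\label{lmi}
AX+XA'+CXC'+Y+Y'<0\quad\text{for some }X>0\text{ and some }Y\text{ with }\cR(Y)\subseteq E .
\end{equation}
For $E=E_0$, this is stabilizability without preview. We write $f\sim g$ if $f/g\to1$ as $\delta\to0$.

\begin{theorem}\label{rate}
Assume \eqref{std}, that $Q>0$, and that $[A,C;\cV]$ is stabilizable. Let $j\ge0$ be the least index for which $[A,C;E_j]$ is stabilizable. Let $\xi\ne0$, and suppose that $\E\xi=0$ or that there are no mean-field terms.

\noindent(i) For small $\delta$, the equation
\begin{equation}\label{are}
PA+A'P+C'PC+Q-P\big(BR^{-1}B'+C\Gamma(\delta)C'\big)P=0
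\end{equation}
has a unique solution $P_\delta\ge0$. There are $c_\xi>0$ and a rational $\kappa=\kappa(\xi)\in[0,j]$ such that
\[
V_\delta(\infty,\xi)\sim\E\langle P_\delta\xi,\xi\rangle\sim c_\xi\,\delta^{-\kappa}.
\]

\noindent(ii) Suppose that $j\ge1$ and that $[A-\varepsilon I,C;E_{j-1}]$ is not stabilizable for some $\varepsilon>0$. Then there is a proper subspace $\mathcal N$ of $\R^n$, independent of $\xi$, such that $\kappa=j$ whenever $\mathbb P(\xi\notin\mathcal N)>0$.
\end{theorem}

\begin{proof}
(i) The equation for $P$ does not involve the mean-field terms, so we drop them when estimating $P$. Let $\Theta$ stabilize $[A,C;E_j]$, and let $x$ be the corresponding trajectory from a centered $\xi_1$. For $q\in\mathscr Q(T)$, It\^o's formula and Lemma \ref{lcomp}(i) give
\[
|\E\langle\eta(0),\xi_1\rangle|=|(q,Q^{1/2}x)-(p,\Delta^\dagger\Theta x)|\le K\delta^{-j/2}N(q)^{1/2}(\E|\xi_1|^2)^{1/2}.
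\]
By Lemma \ref{lsur}, $P(0)\le K\delta^{-j}I$ for all $T$. So $P(0)$ increases with $T$ to a solution $P_\delta\le K\delta^{-j}I$ of \eqref{are}.

Since $Q>0$, any solution $P\ge0$ of \eqref{are} makes $dx=(A-\Lambda_\delta P)x\,dt+Cx\,dW$ mean-square stable. By completion of squares, $P$ is then the value matrix of the infinite horizon LQ problem with input matrix $\Lambda_\delta^{1/2}$. Hence $P_\delta$ is unique and positive definite. It is nonincreasing in $\delta$, because $\Lambda_\delta$ is nondecreasing. Corollary \ref{cloc} gives $V_\delta(\infty,\xi)\sim\E\langle P_\delta\xi,\xi\rangle$.

The matrix $\Lambda_\delta$ is an entire function of $\delta$, and it determines $P_\delta$ through polynomial equations and inequalities. So $\delta\mapsto\E\langle P_\delta\xi,\xi\rangle$ is definable in the real field with restricted analytic functions. Every positive definable function on $(0,\delta_0]$ is asymptotic at $0$ to $c\delta^{-\kappa}$ with $c>0$ and $\kappa$ rational \cite{vdD86}. The bounds $P_{\delta_0}\le P_\delta\le K\delta^{-j}I$ give $0\le\kappa\le j$.

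(ii) Consider the left sides of \eqref{lmi} for $[A-\varepsilon I,C;E_{j-1}]$. They form a convex cone which misses the negative definite matrices. By separation, there is a nonzero $Z\ge0$ with
\[
ZE_{j-1}=\{0\},\qquad ZA+A'Z+C'ZC\ge2\varepsilon Z .
\]
By \eqref{scal}, $Z\Lambda_\delta Z\le KZ\Delta^2Z\le K\delta^jZ$. So, for a small constant $c>0$, the matrix $X=c\delta^{-j}Z$ satisfies $XA+A'X+C'XC\ge X\Lambda_\delta X$. Along the stable system $dx=(A-\Lambda_\delta P_\delta)x\,dt+Cx\,dW$, $x(0)=\xi$, this implies
\[
\frac d{dt}\E\langle Xx,x\rangle\ge-\E\langle P_\delta\Lambda_\delta P_\delta x,x\rangle\ge\frac d{dt}\E\langle P_\delta x,x\rangle .
\]
Integration over $(0,\infty)$ gives $\E\langle P_\delta\xi,\xi\rangle\ge c\delta^{-j}\E\langle Z\xi,\xi\rangle$. Take $\mathcal N=\ker Z$.
\end{proof}

\section{Examples}

In the first three examples, $T=\infty$ and all four weights are identity matrices. We write $e_i$ for the coordinate vectors. The first example describes the cost at and above an uncertainty threshold.

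\begin{example}\label{ex1}
Consider
\[
dx_1=u\,dt,\qquad dx_2=(x_1+ax_2)\,dt+x_1\,dW,\qquad\xi=e_2 .
\]
The pair $(A,B)$ is controllable. For adapted controls, however,
\[
\frac d{dt}\E x_2^2=\E(x_1+x_2)^2+(2a-1)\E x_2^2 ,
\]
so the cost without preview is infinite if $a\ge\frac12$. Here $\cV=\R^2$ and $\Lambda_\delta=\operatorname{diag}(1,\delta)$. Writing $P_\delta=\left(\begin{smallmatrix}p_1&p_2\\p_2&p_3\end{smallmatrix}\right)$ and $\lambda=\delta p_3$, equation \eqref{are} becomes
\[
p_1^2=p_3+2p_2+1-\delta p_2^2,\qquad p_2(p_1+\lambda-a)=p_3,\qquad p_2^2=(2a-\lambda)p_3+1 .
\]
If $p_3$ stays bounded as $\delta\to0$, so does $P_\delta$. Its limit then solves the classical Riccati equation and gives an adapted control of finite cost. Thus $p_3\to\infty$ if $a\ge\frac12$.

Suppose that $p_3\to\infty$. The third equation shows that $\lambda$ is bounded and $p_2=O(\sqrt{p_3})$. The first gives $p_1=\sqrt{p_3}+p_2/\sqrt{p_3}+o(1)$. The second then gives $p_2=\sqrt{p_3}-(1+\lambda-a)+o(1)$. Substituting this into the third, we find
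\[
(\lambda+1-2a)\sqrt{p_3}=2(1+\lambda-a)+o(1).
\]
So $\lambda\to2a-1$, which is impossible if $a<\frac12$. If $a=\frac12$, we get $\delta p_3^{3/2}\to1$. By Theorem \ref{rate}, $V_\delta(\infty,e_2)$ is bounded for $a<\frac12$, and
\[
V_\delta(\infty,e_2)\sim\delta^{-2/3}\quad\big(a=\tfrac12\big),\qquad
V_\delta(\infty,e_2)\sim(2a-1)\,\delta^{-1}\quad\big(a>\tfrac12\big).
\]
In particular, the margin $\varepsilon>0$ in Theorem \ref{rate}(ii) cannot be omitted.
\end{example}

\begin{example}
For $n\ge2$, consider
\[
dx_1=u\,dt,\qquad dx_i=x_{i-1}\,dW\quad(1<i<n),\qquad dx_n=ax_n\,dt+x_{n-1}\,dW .
\]
Here $\cV=\R^n$, and $\Lambda_\delta$ is diagonal with entries $\lambda_i=\delta^{i-1}/(i-1)!$. The solution of \eqref{are} is diagonal, with entries
\[
p_n=\frac{a+\sqrt{a^2+\lambda_n}}{\lambda_n},\qquad p_i=\sqrt{\frac{1+p_{i+1}}{\lambda_i}}\quad(i<n).
\]
Hence $V_\delta(\infty,e_n)\sim2a\,(n-1)!\,\delta^{-(n-1)}$ for $a>0$. So $\Gamma(\delta)$ cannot be replaced by its first-order approximation $\delta BR^{-1}B'$, which would give an infinite value for $n\ge3$.
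\end{example}

In the next example, the mean can be steered only through the preview.

\begin{example}
Let $a>0$ and consider the scalar system
\[
dx=\big(-x+(1+a)\E x+u-\E u\big)dt+x\,dW .
\]
For adapted controls, $\E x(t)=e^{at}\E\xi$. Here $\Gamma(t)=1-e^{-t}$ and $0\le P\le1$. As $T\to\infty$, $P$ tends to a constant $P_\delta$, and $\Pi(\delta)$ tends to the positive root $\Pi_\delta$ of
\[
\Gamma(\delta)\Pi^2=2a\Pi+P_\delta+1 .
\]
Thus $\Pi_\delta\sim2a/\delta$. Comparison on $[0,\delta]$ shows that the limit of $\Pi(0)$ lies between $\Pi_\delta$ and $e^{2a\delta}(\Pi_\delta+2\delta)$. By Theorem \ref{main},
\[
V_\delta(\infty,\xi)\sim2a\,(\E\xi)^2\,\delta^{-1}\qquad\text{if }\E\xi\ne0 .
\]
\end{example}

The last example shows that the sign condition on the state weights cannot simply be replaced by uniform convexity of the problem without preview.

\begin{example}\label{ex4}
Let $T=1$, $\xi=0$ and
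\[
dx=u\,dt+x\,dW,\qquad J=\|u\|^2-\varepsilon\|x\|^2 .
\]
For small $\varepsilon>0$, $J$ is uniformly convex on adapted controls, and \eqref{ric} is solvable on $[0,1]$ for all $\delta\le1$. Now fix any $\delta\in(0,1]$. Since $\Phi(t,s)=\exp(W(t)-W(s)-(t-s)/2)$, the $\F_\delta$-measurable variable
\[
F=\int_0^\delta\Big(\int_0^t\Phi(t,s)\,ds\Big)^2dt
\]
is not essentially bounded. The control $u=\mathbf 1_{\{F>2\delta/\varepsilon\}}\mathbf 1_{[0,\delta]}$ belongs to $\mathscr U_\delta$ and has $J\le-\delta\,\mathbb P(F>2\delta/\varepsilon)<0$. By scaling, the infimum of $J$ is $-\infty$, however short the preview is.
\end{example}

\section{Perspectives and open problems}

Under \eqref{std}, a short preview changes the Riccati equations of \eqref{sys} by the single term $\Xi$, with a relative error that is uniform in the horizon. The following questions remain open.

(1) We have not treated a diffusion term $Du\,dW$, which is not defined for general anticipating square integrable controls. This term does make sense in the discrete-time model of \cite{SL}. An analogue of Theorem \ref{main} for that model, as the step size tends to zero, would be of interest.

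(2) The strategy \eqref{fb} has been analyzed only when there are no mean-field terms. In general, our asymptotically optimal controls are open-loop.

(3) We do not know the best exponent in \eqref{mainest}, or whether the mean part $\Pi(0)$ always follows a power law on the infinite horizon.

\end{document}
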